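\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\usepackage[round]{natbib}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lv}{\mathcal{L}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{One Algorithm for Every Convex Notion of Temporal Variability}
\author{Claude}
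\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much an online learner can gain when its losses change slowly. Fix any convex class of bounded convex losses on a subset of $\R^d$, and charge the adversary any even convex function of the difference between consecutive losses. Under a budget on the total charge, we show that the minimax regret is given, up to a factor $\mathrm{poly}(d,\ln T)$, by an explicit modulus involving two losses, two points, and one biased coin. Moreover, a single deterministic algorithm attains all of these rates at once. It does not know the class, the measure of variability, or the budget, and it never revisits a past loss. Finally, we prove that the convexity of the class cannot be dropped. Without it, already for variability in the sup norm, every algorithm has regret $\Omega(T^{1/6})$ on some problem whose minimax regret is $O(\ln T)$.
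\end{abstract}

\section{Introduction}

In online convex optimization, a learner repeatedly commits to a point $\bx_t$ of a convex set $V\subset\R^d$ and is then charged $\ell_t(\bx_t)$, where the convex loss $\ell_t$ is chosen by an adversary~\citep{Orabona19}. After $T$ rounds, it is compared with each fixed $\bu\in V$ through
\[
\Regret_T(\bu)\triangleq\sum_{t=1}^T\ell_t(\bx_t)-\sum_{t=1}^T\ell_t(\bu)~.
\]
The worst-case regret grows as $\sqrt T$. It can be much smaller because of the shape of the individual losses, as with exp-concavity, or because consecutive losses resemble each other.

The second effect is the main quantitative argument in favor of implicit updates. \citet{CampolongoO20} bound the regret of implicit mirror descent by the temporal variability of the losses. \citet{ChenO23} obtain this bound for generalized implicit Follow-The-Regularized-Leader (FTRL), and so show that it does not require storing the full losses. Yet temporal variability is only one way to measure change. One can compare gradients instead of values, average over the domain instead of maximizing, raise the differences to a power, or limit each step separately. Each choice interacts with the shape of the losses, and so far the combinations have been studied one at a time.

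In this paper, we address the general question. \emph{Given a class of losses and a way to measure their variability, what is the best possible regret? Does the learner need to know either of them, or to store the full losses, in order to attain it?}

We answer these questions, up to factors $\mathrm{poly}(d,\ln T)$ and an additive constant, for every convex class $\F$ and every constraint $\sum_t c(\ell_t-\ell_{t-1})\le 1$ with $c$ convex and even. The minimax regret equals a modulus $\omega_T(\F,c)$ whose definition contains no sequential game. A nearly worst adversary just flips a biased coin between two fixed losses. One algorithm, which is given only $V$ and $T$, attains $\omega_T(\F,c)$ for all $\F$ and $c$ simultaneously (Theorem~\ref{thm:main}). It queries only the current loss and stores $\mathrm{poly}(d,\ln T)$ numbers. Table~\ref{table:summary} lists some special cases.

\begin{table}[t]
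\centering
\caption{Bounds attained simultaneously by Algorithm~\ref{alg:main}, up to $\mathrm{poly}(d,\ln T)$, an additive constant, and the constants describing the class. The first three rows are also attained by specialized algorithms, with a better dependence on $d$.}
\label{table:summary}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Losses & Constraint & Regret\\
\hline
convex & $\sum_t\|\ell_t-\ell_{t-1}\|_\infty\le B$ & $\sqrt B$\\
convex & $\sum_t\Lip(\ell_t-\ell_{t-1})^2\le B$ & $\sqrt B$\\
$\alpha$-exp-concave & none & $1/\alpha$\\
growth of order $q>2$ & $\sum_t\|\ell_t-\ell_{t-1}\|_\infty\le B$ & $B^{(q-2)/(2q-3)}$\\
growth of order $q>2$ & $\sum_t\Lip(\ell_t-\ell_{t-1})^2\le B$ & $B^{(q-2)/(2q-2)}$\\
\hline
any convex class $\F$ & $\sum_t c(\ell_t-\ell_{t-1})\le 1$ & the minimax regret\\
\hline
\end{tabular}
\end{table}

We also show where this phenomenon ends. Without a budget, a class and its convex hull are equally hard, so convexity plays no role. With a budget it becomes essential: over non-convex classes, no algorithm comes within a $\mathrm{poly}(d,\ln T)$ factor of the minimax regret (Theorem~\ref{thm:nonconvex}).

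\paragraph{Related Work}
Bounds in terms of variation go back to \citet{HazanK10} and \citet{ChiangEtAl12}, and the optimistic step that we use comes from the latter paper and \citet{RakhlinS13}. Budgets on function values were studied for dynamic regret by \citet{BesbesGZ15} and, in $L_p$ norms, by \citet{ChenWW19}. \citet{RakhlinST11} treat general constrained adversaries by symmetrization, for a learner that knows the constraint.

Universal algorithms adapt to unknown curvature~\citep{vanErvenK16,YangEtAl26}. The closest results to ours adapt at the same time to the gradient variation~\citep{YanZZ23,YanZZ24,YuZ26}. They cover smooth losses that are convex, exp-concave, or strongly convex, and one measure of variability. On those classes their dependence on $d$ and $\ln T$ is far better than ours. In the different setting of forecasting, \citet{FrongilloEtAl26} obtain near-optimal regret for every proper loss at once.

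That two-point subproblems determine minimax rates over convex classes is the theme of \citet{DonohoL91} in statistical estimation. Our modulus can be read as a Bernstein condition~\citep{vanErvenEtAl15} with a term for the budget. The algorithm builds on mixability~\citep{Vovk98}, continuous exponential weights~\citep{HazanAK07}, cuts near the centroid~\citep{BertsimasV04}, and the truncated linear models of \citet{AsiD19}, which \citet{ChenO23} brought to FTRL.

\section{Definitions and Basic Tools}

Throughout, $V\subset\R^d$ is compact and convex with non-empty interior, and $T\ge 8$. A \emph{loss} is a continuous convex function $V\to[0,1]$. We do not assume Lipschitz continuity or smoothness. A \emph{class} is a non-empty set $\F$ of losses, and it is \emph{convex} if it is closed under convex combinations. The usual classes defined by Lipschitz continuity, smoothness, strong or uniform convexity, and exp-concavity are convex, as are their intersections.

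A \emph{cost} is a convex function $c$ from the continuous functions on $V$ to $[0,\infty]$, with $c(0)=0$ and $c(-h)=c(h)$. A sequence $\ell_1,\dots,\ell_T\in\F$ is \emph{admissible} if
\[
\sum_{t=2}^T c(\ell_t-\ell_{t-1})\le 1~.
\]
The budget is thus part of $c$. For example, we can take $c(h)=\|h\|^k/B$ for any seminorm and any $k\ge1$. Infinite values encode constraints on each step, and sums of costs encode several budgets.

The \emph{minimax regret} $R_T^\star(\F,c)$ is the infimum over algorithms of the supremum over admissible sequences of $\E\max_{\bu\in V}\Regret_T(\bu)$. These algorithms may be randomized, know $\F$, $c$, and $T$, observe each loss in full, and have unlimited resources.

We write $\|\bx\|_{\Sigma^{-1}}=\|\Sigma^{-1/2}\bx\|_2$ and $(x)_+=\max(x,0)$. We need the following standard facts.

\begin{theorem}[\citealp{LovaszV07,KannanLS95}]
\label{thm:lc}
Let $\bx$ have a log-concave density on $\R^d$ with mean $\bmu$ and covariance $\Sigma$.
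\begin{enumerate}[(a)]
\item Every half-space containing a point $\bw$ with $\|\bw-\bmu\|_{\Sigma^{-1}}\le1/6$ has probability at least $1/5$.
\item If $X=\langle\bg,\bx-\bmu\rangle$ has variance $\sigma^2\le1/4$, then $\E e^X\le e^{6\sigma^2}$.
\item If $\bx$ is uniform on a convex body $K$, then $\|\bw-\bmu\|_{\Sigma^{-1}}\le d+1$ for all $\bw\in K$.
\end{enumerate}
\end{theorem}

Indeed, a real log-concave variable $Y$ with mean $0$ and variance $1$ has $\Pr(Y\ge0)\ge1/e$, density at most $1$, and $\Pr(|Y|>t)\le e^{1-t}$~\citep[Lemmas 5.4, 5.5, and 5.7]{LovaszV07}. The first two facts give (a), since $1/e-1/6>1/5$. The third gives $\E|Y|^k\le e\,k!$, and (b) follows by expanding the exponential. Part (c) is in \citet[Theorem 4.1]{KannanLS95}.

\section{Generalized Temporal Variability Bound}

In this section, we define the modulus, state the main result, and prove its lower bound.

Fix $\bu,\bv\in V$. For a function $f$ and a point $\bw\in V$, define
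\[
D(f)\triangleq f(\bu)-f(\bv),\qquad
\Gamma(f,\bw)\triangleq\frac{f(\bu)+f(\bv)}2-f(\bw),\qquad
\Gamma(f)\triangleq\max_{\bw\in V}\Gamma(f,\bw)~.
\]
So $\Gamma(f,\bw)$ is the gain of $\bw$ over a fair coin flip between $\bu$ and $\bv$. It is linear in $f$. For convex $f$, it is concave in $\bw$ and nonnegative at $(\bu+\bv)/2$. The functional $\Gamma(\cdot)$ is sublinear and satisfies $\Gamma(f)\ge|D(f)|/2$.

The \emph{modulus} of $(\F,c)$ is
\begin{equation}
\label{eq:modulus}
\omega_T(\F,c)\triangleq\sup\ \min\left\{\frac{p\,\delta^2}{\Gamma((1-p)f+pg)},\ \ \delta\sqrt{pT},\ \ \frac{\delta}{\sqrt{c(g-f)}}\right\},\qquad\delta=|D(g-f)|~.
\end{equation}
The supremum is over $\bu,\bv\in V$, $f,g\in\F$, and $p\in(0,1/2]$ with $\delta>0$. Division by zero gives $+\infty$, and the empty supremum is $0$. Since $\delta\le2$, we always have $\omega_T\le\sqrt{2T}$.

To interpret \eqref{eq:modulus}, let the adversary play $g$ with probability $p$ and $f$ otherwise. The difference between the cumulative losses of $\bu$ and $\bv$ then fluctuates. The three terms limit the regret that these fluctuations can cause before the learner profits from a third point, the horizon ends, or the budget runs out.

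\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for every convex class $\F$ and every cost $c$, the following hold.
\begin{itemize}
\item The modulus satisfies $\omega_T(\F,c)\le700\,(1+R_T^\star(\F,c))$.
\item On every admissible sequence and for every $\bu\in V$, Algorithm~\ref{alg:main} satisfies
\[
\Regret_T(\bu)\le\Lambda\,(1+\omega_T(\F,c)),\qquad\Lambda\triangleq C\,d^5\ln(2d)\ln^3T~.
\]
\end{itemize}
In particular, its regret is at most $701\Lambda(1+R_T^\star(\F,c))$. The algorithm is deterministic and depends only on $V$ and $T$. In round $t$ it queries $O(d^2)$ values and subgradients of $\ell_t$, and it stores $\mathrm{poly}(d,\ln T)$ real numbers.
\end{theorem}

Because the algorithm is deterministic, $\F$ and $c$ can be chosen after the sequence has been seen. Apart from the queries, the algorithm optimizes linear functions over $V$ intersected with half-spaces, and computes means and covariances of log-concave densities. We treat these operations as exact.

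\begin{proof}[Proof of the first claim]
Fix $\bu,\bv,f,g,p$, let $\kappa$ be the minimum in \eqref{eq:modulus}, and set $\bar f=(1-p)f+pg$. Constant sequences are admissible, so $R_T^\star\ge0$ and we may assume $\kappa\ge100$. Let $n=\lceil\kappa^2/(1024p\delta^2)\rceil$ and $k=\lceil pn\rceil$. From $\delta\le2$ and the definition of $\kappa$,
\[
pn\ge2,\qquad n\le\frac{\kappa^2}{512p\delta^2}\le T,\qquad 2k\,c(g-f)\le1,\qquad 2n\Gamma(\bar f)\le\frac{\kappa}{256}~.
\]

Draw $n$ independent losses, each equal to $g$ with probability $p$ and to $f$ otherwise. Let $\tau$ be the time of the $k$-th occurrence of $g$, or $n$ if there is none. The adversary plays the first $\tau$ draws and then repeats their average, which is in $\F$. The loss changes at most $2k$ times, each at cost at most $c(g-f)$, so the sequence is admissible. Repeating the average preserves the best comparator and cannot reduce the regret against it. Hence, it suffices to bound the regret at time $\tau$.

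Let $Z_t$ be the number of occurrences of $g$ in the first $t$ draws, minus $pt$. Then $\sum_{t\le\tau}D(\ell_t)=\tau D(\bar f)+Z_\tau D(g-f)$. The regret against the better of $\bu$ and $\bv$ is
\[
\frac12\Bigl|\sum_{t\le\tau}D(\ell_t)\Bigr|-\sum_{t\le\tau}\Gamma(\ell_t,\bx_t)~.
\]
Both $\bx_t$ and the event $\{t\le\tau\}$ are independent of the $t$-th draw. Using $|D(\bar f)|\le2\Gamma(\bar f)$, the expected regret is therefore at least $\frac\delta2\E|Z_\tau|-2n\Gamma(\bar f)$.

If $\tau<n$, then $Z_\tau$ and $Z_n$ are both nonnegative. So these two centered variables have the same negative part, and $\E|Z_\tau|=\E|Z_n|$. Let $\sigma^2=np(1-p)\ge pn/2\ge1$. Since $\E Z_n^4\le3\sigma^4+\sigma^2\le4\sigma^4$, H\"older's inequality gives $\E|Z_n|\ge\sigma^3/(\E Z_n^4)^{1/2}\ge\sigma/2$. We conclude that
\[
R_T^\star\ge\frac{\kappa}{4\sqrt{2048}}-\frac{\kappa}{256}\ge\frac{\kappa}{700}~.\qedhere
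\]
\end{proof}

The second claim is proved in Sections~\ref{sec:pair} and~\ref{sec:whole}. It uses the modulus only through the following consequence of \eqref{eq:modulus}. If $\rho\ge\max(1,\omega_T(\F,c))$, then for all $\bu,\bv\in V$, $f,g\in\F$, and $p\in(0,1/2]$,
\begin{equation}
\label{eq:easy}
D(g-f)^2\le\frac\rho p\left(\Gamma((1-p)f+pg)+\frac\rho T\right)+\rho^2c(g-f)~.
\end{equation}

\subsection{Comparison with Known Bounds}

Theorem~\ref{thm:main} reduces the derivation of a regret bound to a calculation with two functions. Here are some examples, where $\Lip$ is the Lipschitz constant for a fixed norm. Appendix~\ref{sec:examples} contains the calculations.

\begin{cor}
\label{cor:examples}
Let $B>0$, $c_1(h)=\|h\|_\infty/B$, and $c_2(h)=\Lip(h)^2/B$. Let $\F$ be a convex class.
\begin{enumerate}[(a)]
\item We have $\omega_T(\F,c_1)\le2\sqrt B$ and $\omega_T(\F,c_2)\le\operatorname{diam}(V)\sqrt B$.
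\item If the losses in $\F$ are $\alpha$-exp-concave with $\alpha\le1$, then $\omega_T(\F,0)\le20/\alpha$.
\item Suppose that each $f\in\F$ is $G$-Lipschitz and has a minimizer $\bx_f$ with $f(\bx)-f(\bx_f)\ge\mu\|\bx-\bx_f\|^q$ on $V$, where $q>2$. Then, with constants depending on $G,\mu,q$,
\[
\omega_T(\F,c_1)=O\bigl(B^{\frac{q-2}{2q-3}}\bigr),\qquad\omega_T(\F,c_2)=O\bigl(B^{\frac{q-2}{2q-2}}\bigr)~.
\]
The first exponent is attained in dimension one when $1\le B\le\sqrt T$.
\end{enumerate}
\end{cor}

Part (c) shows that shape and variability interact. For $q=4$ and cost $c_1$, the rate is $B^{2/5}$, whereas variability alone gives $\sqrt B$ and shape alone gives a power of $T$.

The bound of \citet{CampolongoO20} and \citet{ChenO23} is linear in the variability, while part (a) gives its square root. On the other hand, their bound is dimension-free and uses the smaller, one-sided quantity $\sum_t\max_{\bx}(\ell_t(\bx)-\ell_{t-1}(\bx))$, so it is not implied by ours.

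Some power of $d$ in $\Lambda$ is necessary. On $[0,1]^d$ with $T=d$, let $\ell_t$ be the distance of the $t$-th coordinate from a random bit. Every algorithm has expected regret $d/2$. Yet the convex hull of the realized losses has a common minimizer, so its minimax regret is zero.

\section{Mixing Two Points with Truncated Linear Models}
\label{sec:pair}

In this section, we fix two points $\bu,\bv$ and a parameter $\rho\in[1,T]$. Our goal is to beat the average loss of $\bu$ and $\bv$ in each round by a multiple of $D(\ell_t)^2$, up to corrections with bounded partial sums. For exp-concave losses, the midpoint does this. In general, the point to play depends on the unknown class and changes over time.

Let $\ell_1,\dots,\ell_T$ be admissible for a convex class $\F$ and a cost $c$. For $s>0$, define
\[
S_s\triangleq\{\bw\in V:\Gamma(\ell_i,\bw)\ge-s\text{ for all }i\le T\},\qquad\phi_s(f)\triangleq\max_{\bw\in S_s}\Gamma(f,\bw)~.
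\]
A point of $S_s$ is a bet that never loses more than the stake $s$, and $\phi_s(f)$ is the best payoff of such a bet against $f$. The midpoint of $\bu$ and $\bv$ lies in $S_s$. So, on losses, $\phi_s$ is nonnegative, convex, and nondecreasing in $s$.

The next lemma is where the upper bound relies on the convexity of the class. Suppose that no safe bet pays much against $f$. Then a large change of $D$ between $f$ and $g$ is either expensive, or comes with a safe bet that pays well against $g$.

\begin{lemma}
\label{lemma:bet}
Let $\rho\ge\omega_T(\F,c)$, $s\ge\rho/T$, and $f,g\in\F$. If $\phi_s(f)\le Ls$, then
\[
D(g-f)^2\le4(L+2)^2\rho\,(s+\phi_s(g))+(L+2)\rho^2c(g-f)~.
\]
\end{lemma}
\begin{proof}
The value $\phi_s(f)$ is that of a concave program with $T$ constraints, all strictly satisfied by the midpoint. Hence, optimal Lagrange multipliers exist. Let $\lambda_f\ge0$ be their sum and $f'\in\F$ the corresponding convex combination of the $\ell_i$, chosen arbitrarily if $\lambda_f=0$. Doing the same for $g$, we have
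\[
\phi_s(f)=\Gamma(f+\lambda_ff')+\lambda_fs,\qquad\phi_s(g)=\Gamma(g+\lambda_gg')+\lambda_gs~.
\]
Since $\Gamma\ge0$, we get $\lambda_f\le L$ and $\lambda_g\le\phi_s(g)/s$. Set
\[
p=\frac{s}{2(s+\phi_s(g))},\qquad h=(1-p)\lambda_ff'+p\lambda_gg',\qquad Z=1+(1-p)\lambda_f+p\lambda_g\in[1,L+2]~.
\]
The functions $\tilde f=(f+h)/Z$ and $\tilde g=(g+h)/Z$ are convex combinations of members of $\F$, so they belong to $\F$. By sublinearity,
\begin{align*}
Z\,\Gamma((1-p)\tilde f+p\tilde g)
&=\Gamma\bigl((1-p)(f+\lambda_ff')+p(g+\lambda_gg')\bigr)\\
&\le\phi_s(f)+p\,\phi_s(g)\le(L+\tfrac12)s~.
\end{align*}
Apply \eqref{eq:easy} to $\tilde f,\tilde g,p$ and multiply by $Z^2$. Using $\rho/T\le s$ and $c((g-f)/Z)\le c(g-f)/Z$, we obtain
\[
D(g-f)^2\le\frac{\rho s}{p}\bigl(Z(L+\tfrac12)+Z^2\bigr)+Z\rho^2c(g-f)~.
\]
It remains to substitute $s/p=2(s+\phi_s(g))$.
\end{proof}

Algorithm~\ref{alg:pair} turns this lemma into a strategy. For each stake $s$, it keeps an outer approximation $K_s$ of $S_s$. The centroid of $K_s$ collects a fraction of the best payoff, except in a few rounds where $K_s$ shrinks. The next stake is a quarter of this fraction, so the winnings pay for the stakes. We use the parameters
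\[
M=6d+7,\qquad J=1+\lfloor\log_2T\rfloor,\qquad A=4(9M)^3J^2,\qquad\eta=\frac1{16A\rho},
\]
and the set of stakes $\Lv=\{2^k\rho/T:k=0,1,\dots\}\cap(0,1]$, which has at most $J$ elements.

\begin{algorithm}[t]
\caption{Mixing two points}
\label{alg:pair}
\begin{algorithmic}[1]
\REQUIRE $\bu,\bv\in V$ and $\rho\in[1,T]$
\STATE Set $K_s=V$ for all $s\in\Lv$, $s_1=\max\Lv$, and $m_1=0$
\FOR{$t=1,2,\dots$}
\STATE Let $\bz_t$ be the centroid of $K_{s_t}$
\STATE Output $\by_t=\frac12\bz_t+\frac14(\bu+\bv)+4\eta m_t(\bv-\bu)$
\STATE Query $\ell_t(\bu)$, $\ell_t(\bv)$, $\ell_t(\bz_t)$, and $\bg_t\in\partial\ell_t(\bz_t)$. Set $D_t=D(\ell_t)$ and $\gamma_t=\Gamma(\ell_t,\bz_t)$
\STATE Define $\hat\Gamma_t(\bw)=\frac12(\ell_t(\bu)+\ell_t(\bv))-(\ell_t(\bz_t)+\langle\bg_t,\bw-\bz_t\rangle)_+$
\STATE Set $a_t=\frac1M\max_{\bw\in K_{s_t}}\hat\Gamma_t(\bw)$
\STATE If $\gamma_t<a_t-s_t$, \emph{cut}: replace $K_{s_t}$ by $\{\bw\in K_{s_t}:\hat\Gamma_t(\bw)\ge-s_t\}$
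\STATE Let $s_{t+1}$ be the largest element of $\Lv$ not exceeding $\max(\rho/T,a_t/4)$
\STATE Set $m_{t+1}=D_t$ if $s_{t+1}\le s_t$, and $m_{t+1}=m_t$ otherwise
\STATE Set $e_t=\bigl(2\eta D_t^2+s_{t+1}-s_t+\frac14|s_{t+1}-s_t|-\frac12\gamma_t-4\eta m_tD_t\bigr)_+$
\STATE Report the correction $\xi_t=s_t-s_{t+1}+2e_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The output $\by_t$ is a convex combination of $\bz_t,\bu,\bv$. The centroid is an interior point of $V$, so the subgradient exists.

\begin{theorem}
\label{thm:pair}
Run Algorithm~\ref{alg:pair} on consecutive rounds of an admissible sequence. It makes at most $5dJ^2$ cuts. In every round, $|\xi_t|\le7$ and
\begin{equation}
\label{eq:pair}
\ell_t(\by_t)\le\frac{\ell_t(\bu)+\ell_t(\bv)}2+\xi_t-2\eta D_t^2-\frac{|\xi_t|}4~.
\end{equation}
If $\rho\ge\omega_T(\F,c)$, then also $\bigl|\sum_{i\le t}\xi_i\bigr|\le\frac1{8\eta}$ for every $t$.
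\end{theorem}
\begin{proof}
\emph{The inequality for one round.} By convexity of $\ell_t$, we have $\Gamma(\ell_t,\by_t)\ge\frac12\gamma_t+4\eta m_tD_t$. The definitions of $e_t$ and $\xi_t$ then give
\[
-\Gamma(\ell_t,\by_t)\le\xi_t-2\eta D_t^2-e_t-\tfrac14|s_{t+1}-s_t|,
\]
which implies \eqref{eq:pair}. The quantities $D_t,m_t,\gamma_t$ lie in $[-1,1]$ and the stakes lie in $(0,1]$. So $e_t\le3$ and $|\xi_t|\le7$.

\emph{The number of cuts.} The function $\hat\Gamma_t$ is concave on $\R^d$, is at most $1$, equals $\gamma_t$ at $\bz_t$, and dominates $\Gamma(\ell_t,\cdot)$ on $V$. Therefore $S_s\subseteq K_s$ at all times, and
\begin{equation}
\label{eq:stakes}
0\le\phi_{s_t}(\ell_t)\le Ma_t\le1,\qquad\frac{a_t}8\le s_{t+1}\le\frac{a_t}4+\frac\rho T~.
\end{equation}
Suppose that round $t$ makes a cut. Let $\bw$ attain the maximum defining $a_t$, and set $\bw'=\bz_t-\frac{\bw-\bz_t}{M-1}$. Since $\bz_t=\frac1M\bw+\frac{M-1}M\bw'$, concavity gives
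\[
a_t-s_t>\gamma_t\ge a_t+\tfrac{M-1}M\hat\Gamma_t(\bw')~.
\]
So $\bw'$ lies in the half-space $\{\hat\Gamma_t<-s_t\}$ that is removed. Let $\Sigma$ be the covariance of the uniform distribution on $K_{s_t}$ before the cut. Theorem~\ref{thm:lc}(c) gives $\|\bw'-\bz_t\|_{\Sigma^{-1}}\le\frac{d+1}{M-1}=\frac16$. By Theorem~\ref{thm:lc}(a), the cut removes at least a fifth of the volume.

The set $S_s$ contains $(1-s)\frac{\bu+\bv}2+sV$, whose volume is at least $T^{-d}$ times that of $V$. Thus each $K_s$ is cut at most $d\ln T/\ln(5/4)\le5dJ$ times.

\emph{The error of the hint $m_t$.} Now assume $\rho\ge\omega_T(\F,c)$. Fix $t\ge2$ and let $b<t$ be the last round with $s_{b+1}\le s_b$. It exists because $s_1=\max\Lv$, and we have $m_t=D_b$. The stakes $s_{b+1},\dots,s_t$ are strictly increasing, so $t-b\le J$.

Set $s=s_{b+1}$, which is at most both $s_b$ and $s_t$. From \eqref{eq:stakes},
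\[
\phi_s(\ell_b)\le Ma_b\le8Ms,\qquad\phi_s(\ell_t)\le Ma_t~.
\]
We apply Lemma~\ref{lemma:bet} with $L=8M$, $f=\ell_b$, and $g=\ell_b+(\ell_t-\ell_b)/J\in\F$. Here $L+2\le9M$, and $s+\phi_s(g)\le9M(s_t+a_t)$ by convexity of $\phi_s$. Multiplying the result by $J^2$ yields
\begin{equation}
\label{eq:hint}
(D_t-m_t)^2\le A\rho\,(s_t+a_t+\rho c_t),\qquad c_t\triangleq c\Bigl(\frac{\ell_t-\ell_b}J\Bigr)\le\frac1J\sum_{i=b+1}^tc(\ell_i-\ell_{i-1})~.
\end{equation}
Each index $i$ appears for at most $J$ values of $t$, so $\sum_tc_t\le1$.

\emph{The sum of the corrections.} Consider a round $t\ge2$ without a cut, so that $\gamma_t\ge a_t-s_t$. Use $2m_tD_t\ge D_t^2-(D_t-m_t)^2$ together with \eqref{eq:hint}, and then \eqref{eq:stakes}:
\begin{align*}
\tfrac12\gamma_t+4\eta m_tD_t-2\eta D_t^2
&\ge\tfrac12(a_t-s_t)-\tfrac18(s_t+a_t+\rho c_t)\\
&\ge\tfrac32s_{t+1}-\tfrac58s_t-\tfrac{3\rho}{2T}-\tfrac{\rho c_t}8~.
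\end{align*}
Also, $s_{t+1}-s_t+\frac14|s_{t+1}-s_t|\le\frac54s_{t+1}-\frac34s_t$. Hence $e_t\le\frac{3\rho}{2T}+\frac{\rho c_t}8$, and these rounds contribute at most $2\rho$ to $\sum_te_t$. The first round and the rounds with a cut contribute at most $3+15dJ^2$. The stakes telescope, so
\[
\Bigl|\sum_{i\le t}\xi_i\Bigr|\le1+2(2\rho+3+15dJ^2)\le41dJ^2\rho\le\frac1{8\eta}~.\qedhere
\]
\end{proof}

\section{From Pairs to the Whole Feasible Set}
\label{sec:whole}

We first combine copies of Algorithm~\ref{alg:pair} to compete with finitely many points. Then we show that $2d+1$ points at a time are enough.

\subsection{Exponential Weights on Pairs}

Let $P\subset V$ have $N$ points. Run Algorithm~\ref{alg:pair} for each ordered pair $(\bu,\bv)\in P^2$, and denote its outputs by $\by_t(\bu,\bv)$ and $\xi_t(\bu,\bv)$. Define surrogate losses, a distribution $Q_t$ on pairs, and a prediction by
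\begin{equation}
\label{eq:ew}
\tilde\ell_t(\bu,\bv)=\frac{\ell_t(\bu)+\ell_t(\bv)}2+\xi_t(\bu,\bv),\qquad Q_t\propto\exp\Bigl(-\eta\sum_{i<t}\tilde\ell_i\Bigr),\qquad\bx_t=\E_{Q_t}\by_t~.
\end{equation}
Because the corrections have bounded partial sums, $Q_t$ stays close to a product distribution. The negative term $-2\eta D_t^2$ in \eqref{eq:pair} then cancels the variance term of exponential weights.

\begin{lemma}
\label{lemma:finite}
If $\rho\ge\omega_T(\F,c)$, then on any $n$ consecutive rounds of an admissible sequence, the predictions \eqref{eq:ew} started at the first of these rounds satisfy
\[
\sum_{t=1}^n\ell_t(\bx_t)-\min_{\bu\in P}\sum_{t=1}^n\ell_t(\bu)\le\frac{1+2\ln N}{\eta}~.
\]
\end{lemma}
\begin{proof}
Let $\nu_t(\bu)\propto\exp(-\frac\eta2\sum_{i<t}\ell_i(\bu))$ on $P$. By Theorem~\ref{thm:pair}, the ratio between $Q_t$ and $\nu_t\otimes\nu_t$ lies in $[e^{-1/4},e^{1/4}]\subset[\frac12,2]$. With $\bar\ell_t=\E_{\nu_t}\ell_t$, this gives
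\[
\E_{Q_t}\Bigl(\frac{\ell_t(\bu)+\ell_t(\bv)}2-\bar\ell_t\Bigr)^2
\le2\,\E_{\nu_t\otimes\nu_t}\Bigl(\frac{\ell_t(\bu)+\ell_t(\bv)}2-\bar\ell_t\Bigr)^2
=\frac12\E_{\nu_t\otimes\nu_t}D_t^2\le\E_{Q_t}D_t^2~.
\]
Since $|\xi_t|\le7$, it follows that $\E_{Q_t}(\tilde\ell_t-\bar\ell_t)^2\le\E_{Q_t}[2D_t^2+14|\xi_t|]$. Now use $e^x\le1+x+x^2$ for $|x|\le1$, the bound $14\eta\le1/4$, inequality \eqref{eq:pair}, and Jensen's inequality:
\[
-\frac1\eta\ln\E_{Q_t}e^{-\eta\tilde\ell_t}
\ge\E_{Q_t}\bigl[\tilde\ell_t-\eta(\tilde\ell_t-\bar\ell_t)^2\bigr]
\ge\E_{Q_t}\Bigl[\tilde\ell_t-2\eta D_t^2-\frac{|\xi_t|}4\Bigr]
\ge\ell_t(\bx_t)~.
\]
The left-hand sides telescope. For any $\bu\in P$, their sum is at most $\sum_t\tilde\ell_t(\bu,\bu)+\frac{2\ln N}\eta$. Finally, $\sum_t\xi_t(\bu,\bu)\le1/\eta$.
\end{proof}

\subsection{Choosing the Points}

Algorithm~\ref{alg:main} runs exponential weights on $V$ and updates them only between \emph{epochs}. During an epoch, it competes with the mean of the current density and with $2d$ points around it. The epoch ends when one of these points is much worse than the mean. At that time, either the opposite point is much better and the learner has gained on the mean, or the losses have shown curvature. In both cases, the advantage pays for the update of the weights.

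For the current value of $\rho$, set
\[
r=\frac{1+2\ln(2d+1)}\eta,\qquad\Delta=36r,\qquad\beta=\frac1{10^5d\Delta},\qquad K=\lceil4\cdot10^6d^2\ln T\rceil~.
\]

\begin{algorithm}[t]
\caption{Learning with unknown class and unknown measure of variability}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $V$ and $T$; the algorithm stops after $T$ rounds
\STATE Set $\rho=1$
\STATE Start a new \emph{run}, discarding everything except $\rho$
\FOR{epoch $k=1$ {\bfseries to} $K$}
\STATE Let $\pi_k\propto\exp(-\beta\sum_{j<k}\hat F_j)$ on $V$, with mean $\bmu$ and covariance $\Sigma$
\STATE Let $P=\{\bmu,\bmu\pm\bb_1,\dots,\bmu\pm\bb_d\}$, where the $\bb_i$ are the columns of $\frac16\Sigma^{1/2}$
\STATE Start a fresh copy of \eqref{eq:ew} on $P$
\REPEAT
\STATE Play one round. For each $\bu\in P$, query $\ell_t(\bu)$ and a subgradient at $\bu$
\STATE Let $L_k$, $F_k(\bu)$, $\bG_k(\bu)$ be the epoch's sums of $\ell_t(\bx_t)$, of $\ell_t(\bu)$, and of the subgradients at $\bu$
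\STATE If $L_k-\min_{\bu\in P}F_k(\bu)>r$, double $\rho$ and go to line 2
\UNTIL{$\max_{\bu\in P}F_k(\bu)-F_k(\bmu)\ge\Delta$}
\STATE Store $\hat F_k(\bx)=\max_{\bu\in P}\ [F_k(\bu)+\langle\bG_k(\bu),\bx-\bu\rangle]$
\ENDFOR
\STATE Go to line 2
\end{algorithmic}
\end{algorithm}

Each $\pi_k$ is log-concave. By Theorem~\ref{thm:lc}(a), every half-space containing a point of $P$ has positive probability. Hence these points are in the interior of $V$, where subgradients exist.

Call an epoch \emph{complete} if it ends through the test in line 11. For an epoch interrupted by a doubling or by the horizon, define $\hat F_k$ by the same formula. In both cases, $\hat F_k$ is a convex lower bound on the epoch's total loss $F_k$, with equality on $P$.

\begin{lemma}
\label{lemma:epoch}
For every epoch, $\E_{\pi_k}e^{\beta(L_k-\hat F_k)}\le e^{3\beta r}$. For a complete epoch, $\E_{\pi_k}e^{\beta(L_k-\hat F_k)}\le e^{-\beta r}$.
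\end{lemma}
\begin{proof}
Drop the index $k$ and write
\[
\hat F(\bx)=F(\bmu)+X(\bx)+\Psi(\bx),\qquad X(\bx)=\langle\bG(\bmu),\bx-\bmu\rangle,
\]
where $\Psi$ is convex and nonnegative. The stopping rule ensures
\[
\pm\langle\bG(\bmu),\bb_i\rangle\le F(\bmu\pm\bb_i)-F(\bmu)\le\Delta+1\le2\Delta~.
\]
So the variance of $X$ is $36\sum_i\langle\bG(\bmu),\bb_i\rangle^2\le144d\Delta^2$, and Theorem~\ref{thm:lc}(b) gives
\begin{equation}
\label{eq:mgf}
\E_\pi e^{-2\beta X}\le\exp(3456\,d\beta^2\Delta^2)\le e^{2\beta r}~.
\end{equation}
In every epoch, $L\le F(\bmu)+r+1$. Therefore $L-\hat F\le2r-X$, and the first claim follows from \eqref{eq:mgf}.

Now let the epoch be complete, and set $m=F(\bmu)-\min_PF\ge0$. Then $L\le F(\bmu)-m+r$. For some $i$, one of the points $\bmu\pm\bb_i$ has loss at least $F(\bmu)+\Delta$, so
\[
\Psi(\bmu+\bb_i)+\Psi(\bmu-\bb_i)=F(\bmu+\bb_i)+F(\bmu-\bb_i)-2F(\bmu)\ge\Delta-m~.
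\]
Thus $m+\Psi\ge\Delta/2$ at one of these two points. By convexity, the same holds on a half-space $H$ containing that point, and $\pi(H)\ge1/5$ by Theorem~\ref{thm:lc}(a). Consequently,
\[
L-\hat F\le r-X-\tfrac\Delta2\mathbf 1_H,\qquad\E_\pi e^{-\beta\Delta\mathbf 1_H}\le1-\tfrac15(1-e^{-\beta\Delta})\le e^{-\beta\Delta/6}=e^{-6\beta r}~.
\]
The Cauchy--Schwarz inequality and \eqref{eq:mgf} give $\E_\pi e^{\beta(L-\hat F)}\le e^{\beta r}e^{\beta r}e^{-3\beta r}$.
\end{proof}

We can now finish the proof of the main result.

\begin{proof}[Proof of the second claim of Theorem~\ref{thm:main}]
Write $\omega=\omega_T(\F,c)$. By Lemma~\ref{lemma:finite}, the parameter $\rho$ is never doubled once $\rho\ge\omega$. So $\rho\le2\max(1,\omega)\le2\sqrt{2T}\le T$ throughout, as Algorithm~\ref{alg:pair} requires.

Consider a run with $k$ complete epochs, and let $\mathcal R(\bx)$ be the regret against $\bx$ during that run. Let $\iota=1$ if the run ends with an incomplete epoch, and $\iota=0$ otherwise. The density $\pi_1$ is uniform, and $\hat F_j\le F_j$. The definition of $\pi_j$ and Lemma~\ref{lemma:epoch} give
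\[
\E_{\pi_1}e^{\beta\mathcal R}\le\E_{\pi_1}\exp\Bigl(\beta\sum_j(L_j-\hat F_j)\Bigr)=\prod_j\E_{\pi_j}e^{\beta(L_j-\hat F_j)}\le e^{(3\iota-k)\beta r}~.
\]
Fix $\bu\in V$. The set $(1-\frac1T)\bu+\frac1TV$ has probability $T^{-d}$ under $\pi_1$, and on it $\mathcal R\ge\mathcal R(\bu)-1$. Therefore
\[
\mathcal R(\bu)\le1+\frac{d\ln T}\beta+(3\iota-k)r\le(K-k+3\iota)r~.
\]

A run with $K$ complete epochs has nonpositive regret. Any other run has regret at most $(K+3)r$, and there is at most one such run for each value of $\rho$. These values sum to at most $4\max(1,\omega)$. Since $r=16A\rho(1+2\ln(2d+1))$, we obtain
\[
\Regret_T(\bu)\le64(K+3)A\,(1+2\ln(2d+1))\max(1,\omega)~.
\]
This is the stated bound, because $K=O(d^2\ln T)$ and $A=O(d^3\ln^2T)$.

In each round, the algorithm queries $\ell_t$ at $\bx_t$, at the $2d+1$ points of $P$, and at $(2d+1)^2$ centroids. It stores at most $K(2d+1)$ affine functions for the weights. Each copy of Algorithm~\ref{alg:pair} stores at most $5dJ^2$ cuts and $O(1)$ further vectors and scalars.
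\end{proof}

\section{Going Beyond Convex Classes}

So far, we have assumed that $\F$ is convex. When $c\equiv0$, this is no restriction. A learner for $\F$ becomes a learner for its convex hull if we feed it a random member of $\F$ whose mean is the observed loss. With a budget the reduction fails, because sampling creates variability. We now show that Theorem~\ref{thm:main} fails too.

\begin{theorem}
\label{thm:nonconvex}
For all large $T$, there are a feasible set of dimension $O(\ln T)$ and a cost $c(h)=\|h\|_\infty/B$ with the following property. For every algorithm, possibly randomized and with access to the full losses, there is a finite class $\F$ with $R_T^\star(\F,c)=O(\ln T)$ and an admissible sequence on which the algorithm has expected regret $\Omega(T^{1/6})$.
\end{theorem}
\begin{proof}
Take unit vectors $\bv_1,\dots,\bv_T\in\R^n$ with $n=O(\ln T)$ and pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability. Let
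\[
V=\{(x,y,z,\ba,\bb)\in\R^{3+2n}:|x|\le1,\ |y|\le z\le1,\ \|\ba\|_2\le z,\ \|\bb\|_2\le1\}~.
\]
Set $\epsilon=T^{-1/3}$ and $B=10\epsilon T$. Define the functions
\[
p_i=4\langle\bv_i,\ba\rangle-3z,\qquad\chi_i=(\langle\bv_i,\bb\rangle-\tfrac12)_+~.
\]
For $\zeta\in\{\pm1\}^T$, let $\F_\zeta$ consist of the following functions, for $i\le T$ and $\theta\in\{\pm1\}$:
\[
f_{i,\theta}=\chi_i+\epsilon\theta x+\epsilon^2\max(x^2-1,-p_i),\qquad g_i=\chi_i+(p_i-\zeta_iy)_+~.
\]
They are convex and take values in $[-1,3]$. An affine rescaling into $[0,1]$, with $B$ rescaled accordingly, changes only constants.

\emph{A learner that knows $\zeta$.} Two losses with different indices $i\ne j$ differ by $1/2$ at the point with $\bb=\bv_i$ and all other coordinates zero. So an admissible sequence changes index at most $2B$ times.

To the loss $f_{i,\theta}$ associate $h(x)=\epsilon\theta x+\epsilon^2(x^2-1)$, and to $g_i$ associate $h=0$. Each loss dominates its $h$. The nonzero $h$ are $2\epsilon^2$-strongly convex and $3\epsilon$-Lipschitz. Hence gradient descent on them has regret $O(\ln T)$~\citep[Theorem 1]{HazanAK07}.

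The learner chooses $x$ in this way and sets $(y,z,\ba,\bb)=(\zeta_j,1,\bv_j,\boldsymbol0)$, where $j$ is the index of the previous loss, or $1$ in the first round. At this point $p_j=1$, and $p_i\in[-7,-1]$ for $i\ne j$. Therefore all the $g_i$ vanish, $f_{j,\theta}$ equals its $h$, and every other $f_{i,\theta}$ exceeds its $h$ by at most $8\epsilon^2$. The regret is at most $O(\ln T)+8\epsilon^2(2B+1)=O(\ln T)$.

\emph{A learner that does not know $\zeta$.} Draw $\zeta$ uniformly and start from $i=1$. In each round, with probability $\epsilon^2$ play $g_i$ and then increase $i$ by one. Otherwise play $f_{i,\theta}$ with a fresh uniform sign $\theta$. The current $\zeta_i$ is independent of the past losses. By Jensen's inequality, the conditional expected loss of any point is at least
\[
-(1-\epsilon^2)\epsilon^2p_i+\epsilon^2(p_i)_+\ge0~.
\]
The two points with $x=\pm1$ and all other coordinates zero have total loss $\pm\epsilon\sum_t\theta_t$, where we set $\theta_t=0$ in rounds that play some $g_i$. Thus the expected regret is at least $\epsilon\,\E|\sum_t\theta_t|=\Omega(\epsilon\sqrt T)=\Omega(T^{1/6})$.

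If $W$ rounds play some $g_i$, then $\sum_t\|\ell_t-\ell_{t-1}\|_\infty\le2\epsilon T+8W$. Since $W$ is binomial with mean $\epsilon^2T$, Chernoff's bound gives $\Pr(W>\epsilon T)\le1/(4T)$ for large $T$. Inadmissible sequences therefore contribute at most $1$ to the expected regret. By averaging, some $\zeta$ and some admissible sequence in $\F_\zeta$ give the stated bound.
\end{proof}

\section{Conclusion and Future Work}

For convex classes of losses, the benefit of slow variation is governed by one two-point modulus, and one algorithm attains it for every even convex measure of variability. In fixed dimension, neither knowing the problem nor storing the full losses can improve on this algorithm by more than logarithmic factors. For non-convex classes, knowing the problem can be worth a power of $T$.

Our results concern rates, and the constants make the algorithm impractical. The exponent of $d$ in $\Lambda$ lies between $1$ and $5$, and we have not determined it. We have also not analyzed the errors introduced by estimating centroids and covariances with random walks. Other open directions are asymmetric costs, such as one-sided temporal variability, and costs on higher-order differences.

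\appendix
\section{Proof of Corollary~\ref{cor:examples}}
\label{sec:examples}

\begin{proof}
Fix $\bu,\bv,f,g,p$ as in \eqref{eq:modulus}. Write $h=g-f$, $\bar f=(1-p)f+pg$, and $\varrho=\|\bu-\bv\|$.

(a) Since $\delta\le2\|h\|_\infty\le2$, the third term of \eqref{eq:modulus} for $c_1$ is at most $\sqrt{2\delta B}\le2\sqrt B$. Since $\delta\le\varrho\Lip(h)$, the third term for $c_2$ is at most $\varrho\sqrt B$.

(b) Exp-concavity gives $\Gamma(f,\frac{\bu+\bv}2)\ge\frac1\alpha\ln\cosh\frac{\alpha D(f)}2\ge\frac\alpha{10}D(f)^2$, and likewise for $g$. Therefore
\[
\Gamma(\bar f)\ge\frac\alpha{10}\bigl((1-p)D(f)^2+pD(g)^2\bigr)\ge\frac\alpha{10}p(1-p)\delta^2\ge\frac\alpha{20}p\delta^2~.
\]

(c) The growth condition for $\bar f$ gives $\Gamma(\bar f)\ge\mu(\varrho/2)^q$. Since $\delta\le2G\varrho$, the first term of \eqref{eq:modulus} is $O(\varrho^{2-q})$. By the proof of (a), the third term is $O(\sqrt{\varrho B})$ for $c_1$ and $O(\varrho\sqrt B)$ for $c_2$. The first bound decreases in $\varrho$ and the others increase. They balance at $\varrho=B^{-1/(2q-3)}$ and $\varrho=B^{-1/(2q-2)}$ respectively, which gives the two upper bounds.

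For the lower bound, let $V=[-1,1]$ and $\varepsilon=B^{-1/(2q-3)}$. Take
\[
f(x)=\tfrac13(|x|^q+|x+\varepsilon|),\qquad g(x)=\tfrac13(|x|^q+|x-\varepsilon|)~.
\]
Since $|x|^q$ is uniformly convex of order $q$, their convex combinations satisfy the assumptions with $G$ and $\mu$ depending only on $q$. Choose the points $\pm\varepsilon$ and $p=1/2$. Then $\delta=4\varepsilon/3$, $\|h\|_\infty=2\varepsilon/3$, and $\Gamma(\bar f)=\varepsilon^q/3$. The three terms of \eqref{eq:modulus} are of order $\varepsilon^{2-q}$, $\varepsilon\sqrt T$, and $\sqrt{\varepsilon B}$. For $1\le B\le\sqrt T$, each is $\Omega(B^{(q-2)/(2q-3)})$.
\end{proof}

\end{document}
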